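# Tracking via Graded Lookahead Simulation: Minimum-Phase Nonlinear Cascades of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Raphson tracking controller steers the input so that a simulated future output matches the reference. With an exact simulation it cannot stabilize five integrators in series, at any horizon or speed. This paper shows that the obstruction disappears, with no change in the control law, if the simulation consists of a few forward-Euler steps of increasing length. The main result concerns multivariable, non-affine plants in block-triangular form, with globally invertible blocks and bounded-input bounded-state internal dynamics. Their order and growth are unrestricted, and they need not have a vector relative degree. Given bounds on the initial state, the reference, its derivative and the disturbances, a sufficiently graded grid and a sufficiently fast controller keep the state bounded and make the output follow a first-order lag of the previewed reference and the output-level disturbance, to any prescribed accuracy. For globally Lipschitz cascades with constant gains and contracting zero dynamics, simple step doubling gives global tracking at all short horizons. Given enough steps, it also stabilizes, at short horizons, every minimum-phase linear plant with a vector relative degree. Finally, we show that a grid serving all orders up to a given one must be exponentially graded, and that some structural hypothesis on the plant is indispensable.

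## I. Introduction

A controller that acts on a prediction is usually expected to improve as the prediction becomes more accurate. This paper concerns a case where a suitably inaccurate prediction is what makes the controller work.

Consider the plant
$$\dot x(t)=f(x(t),u(t))+d(t),\qquad y(t)=Cx(t),\tag{1}$$
where $x\in R^n$ is measured, $u,y\in R^m$, and $d$ is an unknown disturbance. Wardi, Seatzu, Egerstedt and Buckley [1] proposed to track a reference $r$ by the law
$$\dot u(t)=\alpha\Big(\frac{\partial g}{\partial u}(x(t),u(t))\Big)^{-1}\big(r(t+T)-g(x(t),u(t))\big).\tag{2}$$
Here $\alpha>0$ is the controller's speed, and $g(x,u)$ is the output obtained by simulating the undisturbed plant for $T$ seconds from $x$, with the input held at $u$. Their examples use 100 equal forward-Euler steps. We keep Eq. (2) and Euler's method, but allow any positive steps $h_N,\dots,h_1$ with sum $T$:
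$$\xi^N=x,\qquad \xi^{l-1}=\xi^l+h_lf(\xi^l,u),\qquad g(x,u)=C\xi^0.\tag{3}$$
The superscript counts the remaining steps, so $h_1$ is executed last.

To see why the grid matters, take the plant $y^{(k)}=u$ with $k\le N$, and write $\prod_l(1+h_ls)=\sum_ja_js^j$. Then $g=\sum_{j\le k}a_jy^{(j)}$, and the closed loop is $P_k(d/dt)\,y=r(t+T)$, where
$$P_k(s)=\sum_{j=0}^ka_js^j+\frac{a_k}{\alpha}s^{k+1}.\tag{4}$$
Exact simulation corresponds to $a_j=T^j/j!$. We shall see that $P_5$ is then never Hurwitz, and the same is true for 100 equal steps. If each step is twice as long as the preceding one, however, then $P_1,\dots,P_N$ are all Hurwitz for large $\alpha$.

Ref. [1] asks for which plants the controller provably converges. It bounds the tracking error by a multiple of $\sup|\dot r|$ for memoryless plants, and explains why that argument fails for dynamic ones. Ref. [2] gives a stability test for linear plants. Its nonlinear error bounds for (2) presuppose stability and a nonsingular Jacobian, and they contain the prediction error as an unestimated term. For a class of flat plants with a predictor built in flat coordinates, Ref. [3] proves local regulation, and tracking at $\alpha=\infty$. Ref. [4] also works through flat coordinates. The results of [3], [4] on integrator chains stop at order four, and [3] notes the failure at order five. The same threshold occurs in Taylor-series predictive control, where it is overcome by adding derivatives of the input [5].

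The objective of this paper is to prove tracking by the true output, at finite speed, for nonlinear plants of arbitrary order. The main result, Proposition 2, treats block-triangular plants with globally invertible blocks and bounded-input bounded-state internal dynamics. For bounded sets of data, a sufficiently graded grid and large $\alpha$, it establishes stability, nonsingularity of the Jacobian, and the bound
$$\limsup_{t\to\infty}|r(t)-y(t)|\le T\Big(\frac2e\sup|\dot r|+\sup|Cd|\Big)+\varepsilon .\tag{5}$$
Both $T$ and $\varepsilon$ can be made arbitrarily small, and the constant $2/e$ does not depend on the plant.

The proof shows that the graded simulation implicitly builds nested feedback loops whose time constants are the Euler steps. Explicit nested designs are classical; see block control [6], semiglobal high-gain backstepping [7] and dynamic surface control [8]. Inversion of a non-affine input by a fast flow appears in [9]. Unlike the nested designs, Eqs. (2)-(3) are never told what the blocks are, or how many there are. Exponentially coarsened grids have been used in model predictive control to save computation [10], whereas here they are the source of stability.

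Section II derives the results, Section III gives examples and a counterexample, and Section IV concludes the paper.

## II. Regulation and Tracking

Throughout, $f$ is twice continuously differentiable, $r$ is Lipschitz continuous, and $d$ is measurable and bounded. The symbol $|\cdot|$ denotes the maximum norm and its induced matrix norm. The *doubling grid* is
$$h_l=\frac{2^{N-l}}{2^N-1}\,T,\qquad l=1,\dots,N.$$

### A. The plant as a chain of integrators

The first result is a coefficient-ratio criterion of the kind studied in [11]. We include a direct proof.

**Lemma 1.** On the doubling grid with $\alpha\ge4/h_N$, the polynomials $P_1,\dots,P_N$ are Hurwitz.

*Proof.* Let $b_j$, $j=1,\dots,k+1$, be the ratio of the coefficients of $s^j$ and $s^{j-1}$ in $P_k$. Gauss's binomial formula gives
$$b_j=h_j\,\frac{1-2^{-(N-j+1)}}{1-2^{-j}}\quad(j\le k),\qquad b_{k+1}=\frac1\alpha .$$
Since $b_k\ge h_N/2$, we have $b_{j+1}\le b_j/2$ for all $j\le k$.

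The points $1/b_j$ divide $[0,\infty)$ into consecutive closed intervals $I_0,\dots,I_{k+1}$. For $\omega\in I_j$ put $\lambda=b_{j+1}\omega$ and $\mu=1/(b_j\omega)$, with $\mu=0$ if $j=0$ and $\lambda=0$ if $j=k+1$. Then $\lambda,\mu\le1$ and $\lambda\mu\le1/2$, so $\lambda^2+\mu^2\le5/4$.

Relative to the term of degree $j$ in $P_k(i\omega)$, the terms of degrees $j+l$ and $j-l$ have moduli at most $\lambda^l2^{-l(l-1)/2}$ and $\mu^l2^{-l(l-1)/2}$. Summing over even $l\ge2$ gives at most $\frac54(\frac12+\frac1{64}+\cdots)<1$. Hence $\mathrm{Re}\,(i^{-j}P_k(i\omega))>0$ on $I_j$.

By induction on $j$, the continuous argument of $P_k(i\omega)$ differs from $j\pi/2$ by less than $\pi/2$ on $I_j$. Its total increase is therefore $(k+1)\pi/2$, which means that $P_k$ is Hurwitz. ∎

For the converse direction we use the Hermite-Biehler theorem [12], by which the even and odd parts of a real Hurwitz polynomial have only imaginary roots. Thus, if $P_k$ is Hurwitz for some $\alpha$, then
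$$a_k+a_{k-2}\sigma+a_{k-4}\sigma^2+\cdots=a_k\prod_i(1+\theta_i\sigma),\qquad\theta_i>0.\tag{6}$$
For $k=5$ this requires $a_3^2\ge4a_1a_5$. Exact simulation violates this inequality, since $1/36<1/30$. For $N\ge5$ equal steps it reduces to $N^2-27N+62\le0$, which fails for all $N\ge25$.

**Proposition 1.** Let $4\le p\le N$. Suppose that each of $P_4,\dots,P_p$ is Hurwitz for some $\alpha$. Then the steps other than the $p-1$ longest have total length at most $p\,2^{-p/4}\,T$.

*Proof.* Eq. (6) gives $a_{k-4}/a_k\le\frac12(a_{k-2}/a_k)^2$. With $b_j=a_j/a_{j-1}$, this reads $b_kb_{k-1}\le\frac12b_{k-2}b_{k-3}$ for $4\le k\le p$.

Let $\ell$ be the total length in question. The identity
$$ja_j=\sum_{|S|=j-1}\Big(\prod_{l\in S}h_l\Big)\sum_{l\notin S}h_l$$
shows that $\ell/j\le b_j\le T/j$ for $j\le p$. Iterating from $b_2b_1\le T^2/2$ or $b_3b_2\le T^2/6$, we obtain $\ell^2/p^2\le b_pb_{p-1}\le2^{-p/2}T^2$. ∎

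A grid that serves all orders up to $p$ must therefore contain steps that are exponentially small in $p$.

### B. The plant as a nonlinear cascade

Suppose that, after invertible linear changes of the state and the input,
$$x=(z_1,x_1,\dots,z_p,x_p),\qquad u=(u_1,\dots,u_p),\qquad y=x_1,$$
and that for $k=1,\dots,p$,
$$\dot z_k=q_k(X_k,U_{k-1}),\qquad\dot x_k=f_k(X_k,U_{k-1};x_{k+1},u_k)+d_k.\tag{7}$$
Here $X_k=(z_1,x_1,\dots,z_k,x_k)$ and $U_k=(u_1,\dots,u_k)$. The vectors $x_{p+1}$ and $U_0$ are void, and so may be any $z_k$ and any $u_k$ with $k<p$.

Linear changes of variables commute with (2) and (3), so the controller need not know these coordinates. We measure norms in them. Since $p\le n$, taking $N=n$ always provides enough steps.

**Assumption 1.** 1). For every $k$ and every $(X_k,U_{k-1})$, the map $(x_{k+1},u_k)\mapsto f_k$ is a diffeomorphism onto the whole space of $x_k$.

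2). For every $a>0$ there exists $Z(a)\ge a$ with the following property. If $|z_k(0)|\le a$, and the continuous signals $X_{k-1},x_k,U_{k-1}$ are bounded by $a$ on $[0,t]$, then $|z_k|\le Z(a)$ on $[0,t]$.

The second condition is our minimum-phase hypothesis. The next assumption is needed only for exact regulation, and it is vacuous if all the $z_k$ are void.

**Assumption 2.** For every $a>0$ there exists $\gamma(a)$ with the following property. Let an equilibrium $(x^*,u^*)$, a solution $z_k$ on $[0,\infty)$, and its continuous driving signal $v=(X_{k-1},x_k,U_{k-1})$ all be bounded by $a$. Then $\limsup|z_k-z_k^*|\le\gamma(a)\limsup|v-v^*|$.

Put $\tau_k=\sum_{l>k}h_l$.

**Proposition 2.** Let Assumption 1 hold, and fix $M>0$, $\varepsilon\in(0,1]$ and $h_1>0$. There exist positive thresholds $\delta_1,\ \delta_2(h_2),\dots,\delta_p(h_2,\dots,h_p)$ such that every grid with $N\ge p$ and
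$$\tau_k\le\delta_k,\qquad k=1,\dots,p,\tag{8}$$
has a speed $\bar\alpha$ with the following property. Let $\alpha\ge\bar\alpha$, and let $x(0),u(0),r,\dot r,d$ be bounded by $M$. Then:

(i) The closed-loop solution exists for all $t\ge0$. It remains in a compact set, independent of $\alpha$ and of these data, on which $\partial g/\partial u$ is nonsingular.

(ii) $|y(t)-\bar y(t)|\le\varepsilon$ for all $t\ge0$, where
$$h_1\dot{\bar y}(t)=r(t+h_1)-\bar y(t)+h_1d_1(t),\qquad\bar y(0)=y(0).$$
In particular, Eq. (5) holds.

(iii) If Assumption 2 also holds, the thresholds and $\bar\alpha$ can be chosen so that the following is true as well. Whenever $d\equiv0$ and $r\equiv Cx^*$ for an equilibrium $(x^*,u^*)$ bounded by $M$, we have $(x(t),u(t))\to(x^*,u^*)$.

Grids satisfying (8) exist for every $h_1$ and every $N\ge p$. Choose $h_{k+1}\le\frac12\min\{h_k,\delta_k\}$ successively for $k\le p$, and halve any further steps.

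*Proof.* Call a positive number a *$k$-constant* if it depends only on the plant, $M$, $\varepsilon$ and $h_1,\dots,h_k$. The symbol $c_k$ denotes $k$-constants. The symbol $c$ denotes numbers that may also depend on the rest of the grid, but not on $\alpha$ or the data. Both may change from line to line. We will impose finitely many conditions of the form "$\tau_k$ is at most a $k$-constant", and these define $\delta_k$.

*Step 1: inversion of the simulation.* Let $X_k^l$ and $x_k^l$ denote the corresponding parts of $\xi^l$, and set $X_{p+1}:=X_p$. Define
$$\eta_k:=X_k^k,\qquad s_k:=x_k^{k-1},\qquad V_k:=(s_{k+1},U_k).$$
Thus $s_1=g$, $s_{p+1}$ is void, and $V_p=u$. The Euler step of length $h_k$ gives
$$s_k=x_k^k+h_kf_k(\eta_k,U_{k-1};s_{k+1},u_k).\tag{9}$$
By Assumption 1 and the inverse function theorem, (9) determines $(s_{k+1},u_k)$ as a $C^1$ function of $(\eta_k,U_{k-1},s_k)$. By induction on $k$, for all $(x,u)$,
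$$V_k=\Theta_k(\eta_1,\dots,\eta_k,g),\tag{10}$$
where $\Theta_k$ is a globally defined $C^1$ map that depends on the grid only through $h_1,\dots,h_k$.

Let $F_k(X_{k+1},U_k)$ be the part of $f$ corresponding to $X_k$. For $k\le l\le N$,
$$X_k^l=X_k+\sum_{j=l+1}^Nh_jF_k(X_{k+1}^j,U_k).\tag{11}$$
The steps in this sum total at most $\tau_k$. Moreover, every iterate on the right again has a superscript at least as large as its subscript. The iterates not covered by (9) and (11) may be very large, but they do not affect $g$.

*Step 2: the constants.* Let $\bar f$ be the maximum of $|f|$ on $\{|x|\le M+1,\ |u|\le M\}$, and require $\tau_1(1+\bar f)\le1$. The simulation from $(x(0),u(0))$ then has $|\xi^l|\le M+1$ for $l\ge1$. Hence
$$|g(x(0),u(0))|\le W:=M+1+h_1\bar f.$$

Set $R_1=Z(W+h_1M+2)+1$. For $k=1,\dots,p$, let $S_k$ be the maximum of $|\Theta_k|$ on the box $\{|\eta_j|\le R_k+1\ (j\le k),\ |g|\le W+1\}$, and set
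$$R_{k+1}=Z(R_k+S_k+M+1)+1.$$
Let $L_k\ge1$ bound the Jacobian of $\Theta_k$ on that box, and also $F_k$ and its Jacobian on $\{|X_{k+1}|,|U_k|\le R_{k+1}+1\}$. Then $R_{k+1}$ and $L_k$ are $k$-constants. Require
$$\tau_kL_k^2\le\tfrac12,\qquad k=1,\dots,p,\tag{12}$$
and define the compact set
$$\Omega=\{(x,u):\ |X_k|\le R_k,\ |U_k|\le R_{k+1}\ (1\le k\le p),\ |g(x,u)|\le W+1\}.$$

*Step 3: three properties of the simulation on $\Omega$.* Let $\iota_k:=\max_{l\ge k}|X_k^l-X_k|$. Downward induction on $l$ in (11), for all $k$ simultaneously, followed by (10), gives
$$\iota_k\le L_k\tau_k\le1,\qquad|V_k|\le S_k.\tag{13}$$

Second, $\partial g/\partial u$ is nonsingular on $\Omega$. Suppose that it annihilates $v$. Let $\partial_v$ denote differentiation with respect to $u$ in the direction $v$, and let $\mu=\max\{|\partial_vX_k^l|:k\le p,\ l\ge k\}$. By (10), $|\partial_vU_k|\le L_k\mu$. By (11) and (12), $|\partial_vX_k^l|\le\tau_kL_k^2\mu\le\mu/2$. Hence $\mu=0$, and $v=\partial_vU_p=0$.

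Third, let $\Delta$ denote the difference between values at two points of $\Omega$, and let $\iota_k,\iota_k'$ refer to these points. We claim that
$$|\Delta V_k|\le2L_k\big(|\Delta X_k|+\iota_k+\iota_k'+|\Delta g|\big).\tag{14}$$
Now put $\mu=\max\{|\Delta X_j^l|:j\le k,\ l\ge j\}$. By (10), $|\Delta V_j|\le L_j(\mu+|\Delta g|)$ for $j\le k$. For $j<k$, Eqs. (11) and (12) then give
$$|\Delta X_j^l|\le|\Delta X_k|+\tfrac12(\mu+|\Delta g|).$$
For $j=k$ we have $|\Delta X_k^l|\le|\Delta X_k|+\iota_k+\iota_k'$. Hence $\mu\le2(|\Delta X_k|+\iota_k+\iota_k')+|\Delta g|$, and (14) follows. The essential point is that the constant in (14) does not depend on $h_{k+1},\dots,h_N$.

*Step 4: the nested loops.* Consider an interval $[0,t_1]$ on which the trajectory lies in $\Omega$. For a function $\phi$ on this interval, let $\|\phi\|_*$ be the supremum of $\int_I|\phi|$ over subintervals $I$ of length at most 1. With $\kappa_k(t)=e^{-t/h_k}/h_k$, we have
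$$\|\kappa_k*\phi\|_*\le\|\phi\|_*,\qquad\sup|\kappa_k*\phi|\le(1+1/h_k)\|\phi\|_*.\tag{15}$$
The first inequality follows from Fubini's theorem, and the second from splitting the convolution into unit intervals.

Let $w$ solve $\dot w=\alpha(r(t+T)-w)$ with $w(0)=g(x(0),u(0))$. Then $|w|\le W$ and $|\dot w|\le2W\alpha e^{-\alpha t}+M$, so $\|\dot w\|_*\le2W+M$. By (2),
$$\frac{d}{dt}(g-w)=-\alpha(g-w)+\frac{\partial g}{\partial x}\dot x.\tag{16}$$
Since $\Omega$ is compact, $|g-w|\le\nu:=c/\alpha$. Take $\alpha$ so large that $\nu\le\frac12$.

Put $\tilde x_k=x_k-s_k$, with $\tilde x_{p+1}=0$, and define $\rho_k$ by
$$h_k\dot x_k=s_k-x_k+h_kd_k+\rho_k.\tag{17}$$
By (7) and (9),
$$\rho_k=x_k-x_k^k+h_k\big[f_k(X_k,U_{k-1};x_{k+1},u_k)-f_k(\eta_k,U_{k-1};s_{k+1},u_k)\big],$$
and therefore
$$|\rho_k|\le c_k(\iota_k+|\tilde x_{k+1}|).\tag{18}$$
Solving (17) gives
$$x_k(t)=e^{-t/h_k}x_k(0)+\big(\kappa_k*(s_k+h_kd_k+\rho_k)\big)(t),\tag{19}$$
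or equivalently,
$$\begin{aligned}\tilde x_k(t)={}&e^{-t/h_k}\big(x_k(0)-s_k(t)\big)+\int_0^t\kappa_k(\sigma)\big(s_k(t-\sigma)-s_k(t)\big)\,d\sigma\\&+\big(\kappa_k*(h_kd_k+\rho_k)\big)(t).\end{aligned}\tag{20}$$

Let $k\ge2$. The first term of (20) has $\|\cdot\|_*$-norm at most $h_k(M+S_{k-1})$. Since $|\dot X_{k-1}|\le L_{k-1}+M$, Eqs. (13) and (14) give
$$|s_k(t-\sigma)-s_k(t)|\le c_{k-1}\big(\sigma+\tau_{k-1}+\nu+|w(t-\sigma)-w(t)|\big).$$
The integral of $|w(t-\sigma)-w(t)|$ over $t$ in a unit interval, with $t\ge\sigma$, is at most $\sigma\|\dot w\|_*$. Also $\int_0^\infty\sigma\kappa_k(\sigma)\,d\sigma=h_k\le\tau_{k-1}$. Consequently,
$$\|\tilde x_k\|_*\le c_{k-1}(\tau_{k-1}+\nu)+\|\rho_k\|_*.$$
Together with (18), this yields $k$-constants $E_k$, independent of $t_1$, such that
$$\|\rho_k\|_*\le E_k\big(\tau_k+\nu+\|\rho_{k+1}\|_*\big),\qquad k=1,\dots,p,\quad\rho_{p+1}:=0.$$

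Put $\varepsilon_k=\varepsilon h_k/(2+2h_k)$. Require $4E_k\tau_k\le\varepsilon_k$, and take $\alpha$ so large that $2E_k\nu\le\varepsilon_k$ for all $k$. Since $\varepsilon_{k+1}\le h_{k+1}\le\tau_k$ for $k<p$, downward induction gives $\|\rho_k\|_*\le\varepsilon_k$. By (15),
$$\sup|\kappa_k*\rho_k|\le\varepsilon/2.\tag{21}$$

*Step 5: proof of (i).* By (19) and (21), $|x_1|\le W+h_1M+2$. For $k<p$ the same equations, with (13) and $h_{k+1}\le1$, give $|x_{k+1}|\le S_k+M+1$. Assumption 1 and the definition of the radii now imply that on $[0,t_1]$,
$$|X_k|\le R_k-1,\qquad|U_k|\le S_k\le R_{k+1}-1,\qquad|g|\le W+\tfrac12.$$
The trajectory starts in the interior of $\Omega$, and these inequalities exclude a first time at which it reaches the boundary. The closed-loop vector field is defined and locally Lipschitz near the compact set $\Omega$, so (i) follows.

*Step 6: proof of (ii).* Write
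$$s_1-r(t+h_1)=(g-w)-\dot w/\alpha+\big(r(t+T)-r(t+h_1)\big).$$
By (15), (19) and (21),
$$|y-\bar y|\le\nu+(1+1/h_1)\frac{2W+M}{\alpha}+M\tau_1+\frac\varepsilon2.$$
This is at most $\varepsilon$ if $M\tau_1\le\varepsilon/4$ and $\alpha$ is large. Furthermore, as $t\to\infty$,
$$\bar y(t)-r(t)=\int_0^t\kappa_1(\sigma)\big(r(t+h_1-\sigma)-r(t)+h_1d_1(t-\sigma)\big)\,d\sigma+o(1).$$
Since $\int_0^\infty\kappa_1(\sigma)|h_1-\sigma|\,d\sigma=2h_1/e$, $h_1\le T$ and $d_1=Cd$, Eq. (5) follows.

*Step 7: proof of (iii).* The equilibrium belongs to $\Omega$. All its Euler iterates equal $x^*$, so there $\iota_k=0$, $g=r$ and $V_k=V_k^*:=(x_{k+1}^*,U_k^*)$. Define the finite quantities
$$D_0=\limsup|g-r|,\qquad D_k=\limsup|X_k-X_k^*|,$$
$$G_k=D_{k+1}+\limsup|V_k-V_k^*|,\qquad Q_k=\limsup\iota_k+\limsup|\rho_k|,$$
with $D_{p+1}=D_p$ and $Q_{p+1}=0$.

Eq. (14), with the equilibrium as the second point, gives $\limsup|V_k-V_k^*|\le c_k(D_k+Q_k+D_0)$. Eq. (19) gives $\limsup|x_k-x_k^*|\le\limsup|s_k-x_k^*|+Q_k$. Applying Assumption 2 to each $z_j$ with $a=R_j$, we obtain
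$$D_1\le c_1(Q_1+D_0),\qquad G_k\le c_k(D_k+Q_k+Q_{k+1}+D_0).\tag{22}$$

Next, $F_k$ vanishes at the equilibrium. Hence $\limsup|\dot X_k|\le L_kG_k$, and (11) gives $\limsup\iota_k\le c_k(\tau_kG_k+Q_{k+1})$. For $k=p$, this last step uses (12) to absorb the term $\tau_pL_p\iota_p$. For $k<p$, Eqs. (14) and (20) and the reverse Fatou lemma give
$$\limsup|\tilde x_{k+1}|\le c_k\big(h_{k+1}G_k+\limsup\iota_k+D_0\big)+Q_{k+1}.$$
Therefore, by (18),
$$Q_k\le c_k(\tau_kG_k+Q_{k+1}+D_0).\tag{23}$$

We claim that for $k=p,\dots,1$,
$$G_k\le c_kD_k+cD_0,\qquad Q_k\le c_k\tau_kD_k+cD_0\le h_kD_k+cD_0.\tag{24}$$
Indeed, $Q_{k+1}\le\tau_kG_k+cD_0$, trivially for $k=p$ and by the induction hypothesis otherwise. By (23), $Q_k+Q_{k+1}\le c_k\tau_kG_k+cD_0$. Insert this in (22). If $\tau_k$ is at most a suitable $k$-constant, the term in $G_k$ on the right can be absorbed, and (24) follows.

For small $\tau_1$, Eqs. (22) and (24) give $D_1\le cD_0$. Since $D_{k+1}\le G_k$, repeated use of (24) gives $G_p\le cD_0$. Finally $w\to r$, so (16) gives $D_0\le cG_p/\alpha\le cD_0/\alpha$. For large $\alpha$ this forces $D_0=G_p=0$, which is (iii). ∎

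*Remarks:* 1). Eq. (17) displays the mechanism. The internal value $s_k$ of the simulator acts as the set point of a loop around $x_k$ with time constant $h_k$. The single Newton-Raphson flow (2) computes all these set points at once.

2). The disturbances $d_2,\dots,d_p$ affect Eq. (5) only through $\varepsilon$. Also, $\kappa_1$ has mean $h_1$ and variance $h_1^2$. Hence, if $\ddot r$ is bounded, the term $\frac2eT\sup|\dot r|$ in (5) can be replaced by $\frac12T^2\sup|\ddot r|$.

3). The thresholds depend on the plant and can be very small, and the transient inputs can be large. Euler's method does not commute with nonlinear changes of state coordinates, so the form (7) must be attainable by a linear one.

### C. Global tracking on the doubling grid

Under a growth condition, the shape of the grid can be fixed in advance and the result becomes global.

**Assumption 3.** The plant has the form (7), with $z_2,\dots,z_p$ void and
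$$f_k=B_k\begin{pmatrix}x_{k+1}\\u_k\end{pmatrix}+\varphi_k(X_k,U_{k-1}),$$
where the $B_k$ are constant nonsingular matrices. The Jacobians of $q_1$ and of the $\varphi_k$ are bounded. For some $\lambda>0$, the symmetric part of $\partial q_1/\partial z_1$ is everywhere at most $-\lambda I$.

**Proposition 3.** Let Assumption 3 hold. Fix $N\ge p$ and $\beta\ge4$, and use the doubling grid with $\alpha=\beta/h_N$. There exist $T_0,K>0$ such that for every $T\le T_0$, the Jacobian $\partial g/\partial u$ is nonsingular everywhere, and every solution exists for all $t\ge0$ and satisfies
$$\limsup_{t\to\infty}|r(t)-y(t)|\le KT\big(\sup|\dot r|+\sup|d|\big).$$
The state is bounded if $r$ is. If $r$ is constant and $d\equiv0$, the closed loop has a globally exponentially stable equilibrium with $y=r$.

*Proof.* Replace $x_k$ by $\Lambda_kx_k$, where $\Lambda_p=B_p^{-1}$ and $\Lambda_k=\mathrm{diag}(\Lambda_{k+1},I)B_k^{-1}$, and replace $r$ by $\Lambda_1r$. This leaves (2) unchanged, so we may assume that $B_k=I$. Without the $\varphi_k$, the equations for the $x_k$ then form $m$ decoupled integrator chains of lengths at most $p$.

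For each constant output value there is a unique equilibrium $(x^*,u^*)$, and it is globally Lipschitz in that value. Indeed, the strong monotonicity of $-q_1$ in $z_1$ determines $z_1^*$, and the equations $(x_{k+1}^*,u_k^*)=-\varphi_k$ successively determine the rest. Evaluate this equilibrium at the output value $r(t+T)$. Put $\tilde z=z_1-z_1^*$, and let $\zeta$ consist of the vectors
$$T^{k-1}(x_k-x_k^*),\qquad T^k(u_k-u_k^*),\qquad k=1,\dots,p.$$

Let $T\le1$. In these variables and in the time $t/T$, the chains keep their form. The remaining terms are $Tq_1$ and $T^k(\varphi_k-\varphi_k^*)$, where the star denotes the value at the equilibrium. They vanish at $(\tilde z,\zeta)=0$. Their Jacobians are $O(T)$ uniformly, because $\varphi_k$ involves only $z_1$, the $x_j$ with $j\le k$, and the $u_j$ with $j<k$.

The numbers $N$, $h_l/T$ and $\alpha T$ do not depend on $T$. Hence $g-r(t+T)$ equals the linear predictor of the chains with horizon 1, plus a function that vanishes at $0$ and has Jacobian $O(T)$. Thus $\partial g/\partial u$ is nonsingular for small $T$. With $v=\sup|\dot r|+\sup|d|$, the closed loop satisfies
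$$T\dot\zeta=\Phi\zeta+O(T)\big(|\zeta|+|\tilde z|+v\big).$$
Here $\Phi$ is the closed-loop matrix of the chains. It does not depend on $T$, and it is Hurwitz by Lemma 1.

Let $\Phi^\top Q+Q\Phi=-I$, $n_1=(\zeta^\top Q\zeta)^{1/2}$ and $n_2=(\tilde z^\top\tilde z)^{1/2}$. There are $a,b>0$, independent of $T$, such that for small $T$ and almost every $t$,
$$\dot n_1\le-\frac aTn_1+b(n_2+v),\qquad\dot n_2\le-\lambda n_2+b(n_1+v).$$
The comparison system is cooperative, and it is exponentially stable when $a\lambda/T>b^2$. Hence $n_1$ and $n_2$ are bounded, they decay exponentially if $v=0$, and
$$\limsup n_1\le\frac{b(\lambda+b)}{a\lambda/T-b^2}\,v=O(T)\,v.$$
Since $y(t)-r(t+T)$ is a part of $\zeta$ and $|r(t+T)-r(t)|\le Tv$, all the assertions follow. ∎

### D. The plant as an LTI system

Let $\dot x=Ax+Bu$, $y=Cx$ have vector relative degree $(k_1,\dots,k_m)$. That is, $C_iA^jB=0$ for $j<k_i-1$, and the matrix $\Gamma$ with rows $C_iA^{k_i-1}B$ is nonsingular. The plant's zeros are the roots of
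$$\chi_0(s)=\det\begin{pmatrix}sI-A&-B\\C&0\end{pmatrix},$$
a polynomial of degree $n_0=n-\sum_ik_i$ [13].

**Proposition 4.** Fix $N\ge\max_ik_i$ and $\beta\ge4$, and use the doubling grid with $\alpha=\beta/h_N$. For all sufficiently small $T$ the controller is well defined. The closed loop is then exponentially stable if all the zeros have negative real parts, and unstable if some zero has a positive real part.

The same conclusions hold locally, in any coordinates, at an equilibrium of a $C^2$ nonlinear plant with this linearization, when $d\equiv0$ and $r$ is the equilibrium output.

*Proof.* By (3), $g=C\Pi x+Ju$, where $\Pi=\sum_ja_jA^j$ and $J=\sum_{j\ge1}a_jCA^{j-1}B$. Let hats refer to the horizon $T=1$, so that $a_j=T^j\hat a_j$. As $T\to0$, $\mathrm{diag}(T^{-k_i})J\to\mathrm{diag}(\hat a_{k_i})\Gamma$. Hence $J$ is nonsingular for small $T$.

The closed-loop eigenvalues are the $n+m$ roots of
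$$\chi(s)=\det\begin{pmatrix}sI-A&-B\\C\Pi&(1+s/\alpha)J\end{pmatrix}.$$
The coefficients of $\chi$ tend to those of $\chi_0$, so $n_0$ eigenvalues tend to the zeros.

For $|s|>|A|$, the Schur complement and the Neumann series give, with $a_j=0$ for $j>N$,
$$\chi(s)=\det(sI-A)\,\det\Big(\sum_{j\ge1}CA^{j-1}B\,s^{-j}P_j(s)\Big).\tag{25}$$
Since $P_j(\sigma/T)=\hat P_j(\sigma)$, for every $\sigma\ne0$ we obtain
$$T^{n_0}\chi(\sigma/T)\to\det(\Gamma)\,\sigma^{n_0}\prod_i\hat P_{k_i}(\sigma).$$
Both sides are polynomials of degree $n+m$, so their coefficients converge. Hence the other $\sum_i(k_i+1)$ eigenvalues, multiplied by $T$, tend to the roots of the $\hat P_{k_i}$. By Lemma 1 these lie in the open left half-plane.

At an equilibrium of a nonlinear plant, all Euler iterates coincide and $r-g=0$. The linearized closed loop is therefore the closed loop of the linearized plant, and Lyapunov's indirect method gives the last assertion. ∎

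## III. Examples

### A. Inverted pendulum with an elastic drive

Let the pendulum of [1] be driven through an elastic shaft by a motor with angle $\phi$ and current $i$:
$$\ddot\theta=a\sin\theta-b\dot\theta+k_1(\phi-\theta),\qquad\ddot\phi=k_2(\theta-\phi)+k_3i,\qquad\frac{di}{dt}=-k_4i-k_5\dot\phi+u.$$
The constants are positive and $y=\theta$. The relative degree is five, and Assumption 3 holds with the blocks $\theta,\dot\theta,\phi,\dot\phi,i$. Take the five steps $\frac T{31}(1,2,4,8,16)$, in this order, and $\alpha=124/T$. By Proposition 3, for all small $T$ the pendulum tracks every Lipschitz reference from every initial state, with asymptotic error $O(T)$.

For a multi-link arm, the first equation becomes $H(\theta)\ddot\theta+\psi(\theta,\dot\theta)=K(\phi-\theta)$, with $H(\theta)$ and $K$ nonsingular. The Coriolis terms violate Assumption 3, but Assumptions 1 and 2 hold, so Proposition 2 applies.

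### B. A plant without a vector relative degree

Consider
$$\dot z=-z+y_1y_2,\qquad\dot y_1=u_1+u_1^3+z^2,$$
$$\dot y_2=(1+u_1^2)x_2+u_1+y_2^3,\qquad\dot x_2=u_2+u_1x_2^2.$$
Both $\dot y_1$ and $\dot y_2$ depend on $u_1$ and neither depends on $u_2$, so the decoupling matrix is singular everywhere. Solutions with a held input can escape in finite time, so the exact predictor is not even defined at all states. Nevertheless, Assumptions 1 and 2 hold with $p=2$, and Proposition 2 gives semiglobal tracking without a dynamic extension.

### C. A plant that no grid stabilizes

Consider
$$\dot y_1=u_1+x_3,\qquad\dot y_2=x_2,\qquad\dot x_2=u_1+\tfrac32x_3,\qquad\dot x_3=u_2.$$
Here $\chi_0\equiv\frac12$, so the plant is invertible and has no zeros.

For $N=1$ the Jacobian $J$ is singular. For any grid with $N\ge2$, Eq. (25) gives $\chi=\frac32P_1P_3-P_2^2$. Thus $\chi(0)=\frac12$, and the leading coefficient of $\chi$ is $(\frac32a_1a_3-a_2^2)/\alpha^2$. This coefficient is negative: $a_3=0$ if $N=2$, and for $N\ge3$ Newton's inequality gives $a_2^2\ge\frac32\cdot\frac{N-1}{N-2}\,a_1a_3$.

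The closed loop therefore has a positive real eigenvalue for every such grid and every speed. For multivariable plants, the minimum-phase property alone is not sufficient.

## IV. Conclusions

The order-four limitation of the Newton-Raphson lookahead controller comes from the accuracy of its simulator. On a suitably graded Euler grid, the control law of [1] achieves semiglobal tracking for minimum-phase cascades with globally invertible blocks, of any order and growth. The error bound has the same form as the one known for memoryless plants. For Lipschitz cascades with constant gains and contracting zero dynamics, step doubling suffices and the result is global.

These results do not classify all multivariable plants, and Section III.C shows that such a classification must involve more than the zeros. They also leave open semiglobal tracking for plants whose blocks are invertible only on part of the state space, such as wheeled vehicles, and for plants with input constraints.
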